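# A short proof of Wood's theorems on bootstrap relative errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wood (2000) located the point in the tail at which the bootstrap estimate of the distribution of a sample mean loses relative accuracy, for populations with a finite fourth moment and a right tail of lognormal or Weibull type. We give a short proof of his results. As in his paper, the bootstrap is studied at standardized deviations of size $o(n^{1/4})$, and minus the logarithm of the tail is regularly varying with index in $[0,1)$ and satisfies mild growth and monotonicity conditions. The bootstrap tail, the true tail and the tail of a truncated mean are all obtained from one lemma, whose proof uses an explicit exponential tilt, Taylor's formula and the Berry–Esseen inequality. The argument dispenses with Wood's hypothesis on the growth of truncated moments, requires only four moments of the left tail, and widens his range of accuracy in the Weibull case.

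*Keywords:* Berry–Esseen inequality; exponential tilting; moderate deviations; tail probability; truncation

## 1. Introduction

A small tail probability is well estimated only if the ratio of the estimate to the true value is near one. Hall (1990) examined Efron's (1979) bootstrap from this point of view for populations with exponential moments. Wood (2000) took up heavier tails, of the form $1-F(x)\sim e^{-g(x)}$ with $g$ growing faster than $\log x$ but more slowly than $x$. Under regularity conditions, he showed that the accuracy of the bootstrap at deviations $y=o(n^{1/4})$ is governed by the root $\lambda_n$ of
$$y^2/(2\sigma^2)=g(n^{1/2}y).$$
The ratio tends to one below a suitable multiple of $\lambda_n$. Above $\gamma\lambda_n$, for any $\gamma>1$, the bootstrap underestimates the true probability by an exponentially large factor. This is the content of his Theorems 2.1, 2.4 and 2.5 and Corollaries 2.2 and 2.3, all of which are proved here.

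Wood's proof starts from the Cramér–Petrov expansion (Petrov 1995, Theorem 5.23). He derives two versions of it for triangular arrays, which involves expanding a saddlepoint and re-examining Petrov's proof. To apply them he truncates on both sides, analyses the sum jointly with the two extreme order statistics, and imposes a condition on truncated moments of every order.

We know of no later proof of these theorems. The part concerning the true tail belongs to a large literature; see Nagaev (1979), Rozovskii (1993), Borovkov (2000) and Sakhanenko (2009). That work gives finer information by more elaborate arguments. Brosset *et al.* (2020) give shorter proofs for Weibull-like tails, but on the logarithmic scale, which does not determine the limit of a ratio. Among recent approaches to relative errors, Liu *et al.* (2026) obtain cumulant corrections by Stein's method under boundedness assumptions. Chernozhukov and Chetverikov (2026) deduce relative error bounds for the normal approximation and the Gaussian multiplier bootstrap from high-dimensional central limit theorems; for a scalar sum their range is at most $o(n^{1/6})$.

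Our proof rests on three observations.

1. For $y=o(n^{1/4})$ there is no need to find the saddlepoint. The tilt that would be exact for normal data centres the standardized sum within $o(1)$ of $y$, and this suffices.
2. That tilt requires only three approximately correct moments and one weighted fourth moment. The summands need not be centred or bounded below, so a single lemma serves for every distribution in the problem.
3. For the true tail it is enough to truncate once, from above, at half the largest deviation of the sum under consideration. One inequality then controls both the weighted moment and the cost of truncation.

The tools are classical. Tilting is due to Esscher (1932) and Cramér (1938), and its combination with the Berry–Esseen inequality is standard (Petrov 1995). Explicit tilts are familiar from Chernoff bounds and from work on self-normalized sums (Jing *et al.* 2003). Exponentially weighted moment conditions appear in Sakhanenko (1991) and, in one-sided form, in Fan *et al.* (2019). Truncation followed by a comparison of $hx$ with $g(x)$ is the usual device of the heavy-tail literature just cited, and our one-summand lower bound can be found in Brosset *et al.* (2020, Lemma 13). The contribution here is the reduction of Wood's theorems to the short Lemma 4.1.

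The results are stated in Section 2 and illustrated in Section 3. Section 4 contains two lemmas, Section 5 contains the proofs of the theorems, and Section 6 compares the argument with the original.

## 2. Main results

Let $X,X_1,X_2,\ldots$ be independent with distribution function $F$, and write $\mu_k=\mathrm E X^k$. Throughout the paper we assume that
$$\mu_1=0,\qquad \mu_2=\sigma^2>0,\qquad \mu_4<\infty,\tag{2.1}$$
and $(y_n)$ denotes an arbitrary sequence with $y_n\to\infty$ and $y_n=o(n^{1/4})$.

The sample $\mathscr X=\{X_1,\ldots,X_n\}$ has sum $S_n$, mean $\overline X$, minimum $X_{(1)}$ and maximum $X_{(n)}$. Let $X_1^*,\ldots,X_n^*$ be drawn from $\mathscr X$ with replacement, and put
$$G_n(y)=P[n^{-1/2}S_n>y],\qquad \hat G_n(y)=P\Big[n^{-1/2}\sum_{i=1}^n(X_i^*-\overline X)>y\,\Big|\,\mathscr X\Big],$$
$$H_n(y;u,v)=P\Big[n^{-1/2}\sum_{i=1}^nX_iI(u\le X_i\le v)>y\Big].$$
Random values of $u$ and $v$ are substituted into $H_n$ after the probability has been computed. With $\Phi$ and $\phi$ the standard normal distribution function and density, define
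$$\Psi_n(y)=\{1-\Phi(y/\sigma)\}\exp\Big(\frac{\mu_3y^3}{6\sigma^6n^{1/2}}\Big).$$
The first result is Wood's Theorem 2.1.

**Theorem 2.1.** *Under (2.1), uniformly for $0\le y\le y_n$,*
$$\hat G_n(y)=\Psi_n(y)\{1+o_p(1)\}=H_n(y;X_{(1)},X_{(n)})\{1+o_p(1)\}.$$

For the true tail we use the following condition.

**(F)** As $x\to\infty$, $1-F(x)\sim e^{-g(x)}$, where:

- (a) $g(x)$ is ultimately non-decreasing and $g(x)/x$ is ultimately non-increasing;
- (b) $g(x)/\log x\to\infty$;
- (c) for some $\alpha\in[0,1)$ and every $t>0$, $g(tx)/g(x)\to t^\alpha$.

By (a), $g$ is ultimately continuous. For large $n$, the function $g(n^{1/2}y)/y^2$ decreases strictly on $[1,\infty)$ from $g(n^{1/2})$ to $0$. Hence, for large $n$, there is a unique $\lambda_n\ge1$ with
$$\lambda_n^2=2\sigma^2g(n^{1/2}\lambda_n).\tag{2.2}$$
Since $\lambda_n^2\ge2\sigma^2g(n^{1/2})$, condition (b) gives
$$\lambda_n^2/\log n\to\infty.\tag{2.3}$$

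**Theorem 2.2.** *Assume (2.1) and* (F).

*(i) Fix $0<\gamma<2^{-\alpha/(2-\alpha)}$. Then $G_n(y)=\Psi_n(y)\{1+o(1)\}$ uniformly for $0\le y\le\min(\gamma\lambda_n,y_n)$.*

*(ii) Fix $\gamma>1$ and $C>0$, and put*
$$B_n(y)=Cny\exp\Big\{\frac{(1-\gamma^{-1})y^2}{2\sigma^2}\Big\}.$$
*Then, for all sufficiently large $n$,*
$$\frac{G_n(y)}{1-\Phi(y/\sigma)}\ge B_n(y)\quad(y\ge\gamma\lambda_n),\qquad \frac{G_n(y)}{\Psi_n(y)}\ge B_n(y)\quad(\gamma\lambda_n\le y\le y_n).$$

*(iii) $\lambda_n=n^{\alpha/(4-2\alpha)+o(1)}$.*

**Corollary 2.1.** *Assume (2.1) and* (F). *With $\gamma$ as in (i),*
$$G_n(y)=\hat G_n(y)\{1+o_p(1)\}\quad\text{uniformly for }0\le y\le\min(\gamma\lambda_n,y_n).$$
*With $\gamma$ and $C$ as in (ii), the probability that $G_n(y)\ge B_n(y)\hat G_n(y)$ for all $y\in[\gamma\lambda_n,y_n]$ tends to one.*

*Proof.* Combine Theorems 2.1 and 2.2, using part (ii) with $2C$ in place of $C$. □

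**Remark 2.1.** Wood's statements are recovered as follows. His conditions (F1) and (F2) imply (F) with $\alpha=0$, and his (F1) and (F3) imply (F) with $0<\alpha<1$. Both pairs include $\mu_4<\infty$. His lower bounds (2.8) and (2.10) follow from (ii) with $C=(\pi\sigma^2/2)^{1/2}$. His expansions follow from (i) and (iii):

- If $\alpha=0$, every $\gamma\in(0,1)$ is allowed and $\lambda_n=n^{o(1)}$. We may take $y_n=\gamma\lambda_n$, and then $\Psi_n(y)\sim1-\Phi(y/\sigma)$ uniformly. This is his Theorem 2.4(i).
- If $0<\alpha<2/3$, then $\lambda_n=o(n^{1/4})$ and we may again take $y_n=\gamma\lambda_n$. This gives his Theorem 2.5(i), which is stated for the smaller range $\gamma<2^{-1/(2-\alpha)}$.
- If $\alpha>2/3$, then $y_n=o(\lambda_n)$, so (i) holds on all of $[0,y_n]$. This is his Theorem 2.5(iii).

His Corollaries 2.2 and 2.3 follow from Corollary 2.1 in the same way. We use neither his truncated-moment hypothesis (2.5) nor the moment of order greater than $\max\{4,2/(1-\alpha)\}$ required in his (F3).

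For power tails, Wood quotes a theorem of A.V. Nagaev (1969). The breakdown point in that case also follows from our lemmas.

**Theorem 2.3.** *Assume (2.1), and suppose that $1-F(x)=x^{-\nu+o(1)}$ as $x\to\infty$, where $4\le\nu<\infty$.*

*(i) If $0<\gamma<(\nu-2)^{1/2}$, then $G_n(y)=\hat G_n(y)\{1+o_p(1)\}$ uniformly for $0\le y\le\gamma\sigma(\log n)^{1/2}$.*

*(ii) If $\gamma>(\nu-2)^{1/2}$ and $0<c<1-(\nu-2)/\gamma^2$, then, with probability tending to one, $G_n(y)\ge e^{cy^2/(2\sigma^2)}\hat G_n(y)$ for all $y\in[\gamma\sigma(\log n)^{1/2},y_n]$.*

**Remark 2.2.** The factor in (ii) differs from that in formula (2.4) of Wood's Corollary 2.1, which cannot hold throughout its stated range. Take a regularly varying tail, $\sigma=1$ and $y=\gamma(\log n)^{1/2}$ with $(\nu-2)^{1/2}<\gamma<\nu$. Nagaev's theorem gives $G_n(y)\sim n\{1-F(n^{1/2}y)\}$, so $G_n(y)/\hat G_n(y)=n^{1+(\gamma^2-\nu)/2+o_p(1)}$. The printed lower bound has the larger order $n^{1+(\gamma^2-\gamma)/2+o(1)}$. The location of the breakdown is unaffected.

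## 3. Examples

We revisit three of Wood's examples. In each, $X=Y-m$ with $m=\mathrm EY$. The function $g$ is ultimately increasing and $xg'(x)/g(x)\to\alpha<1$, which gives (a) and (c), while (b) is evident. Nothing further needs checking.

### 3.1. Lognormal tails

If $\log Y$ is $N(0,\tau^2)$, we may take
$$g(x)=\frac{(\log x)^2}{2\tau^2}+\log\log x+\frac12\log\frac{2\pi}{\tau^2}.$$
Then $\alpha=0$, and the bootstrap breaks down at $\lambda_n\sim\sigma(2\tau)^{-1}\log n$.

### 3.2. Weibull tails

If $P[Y>x]=\exp(-cx^\alpha)$ with $0<\alpha<1$, then $g(x)=c(x+m)^\alpha$ and
$$\lambda_n\sim(2c\sigma^2)^{1/(2-\alpha)}n^{\alpha/(4-2\alpha)}.$$
For $\alpha=1/2$, Corollary 2.1 gives accuracy up to $\gamma\lambda_n$ for $\gamma<2^{-1/3}\approx0.79$, against Wood's $2^{-2/3}\approx0.63$. In the boundary case $\alpha=2/3$, which he does not treat, it gives accuracy on all of $[0,y_n]$.

### 3.3. Log-Weibull tails

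If $P[Y>x]=\exp\{-c(\log x)^\beta\}$ for $x\ge1$, with $\beta>1$, then $g(x)=c\{\log(x+m)\}^\beta$ and $\alpha=0$. The breakdown occurs at $\lambda_n\sim2^{(1-\beta)/2}c^{1/2}\sigma(\log n)^{\beta/2}$.

## 4. Auxiliary results

From now on $\sigma=1$. The general case follows on replacing $X$, $y$, $\lambda_n$ and $g(x)$ by $X/\sigma$, $y/\sigma$, $\lambda_n/\sigma$ and $g(\sigma x)$.

The only limit theorem we use is the Berry–Esseen inequality (Petrov 1995, Chapter 5). It states that if $Y_1,\ldots,Y_n$ are independent copies of a variable $Y$ with variance $s^2>0$, then, for an absolute constant $C_0$,
$$\sup_x\Big|P\Big[n^{-1/2}\sum_{i=1}^n(Y_i-\mathrm EY)\le sx\Big]-\Phi(x)\Big|\le\frac{C_0\,\mathrm E|Y-\mathrm EY|^3}{s^3n^{1/2}}.\tag{4.1}$$
We also note that, for $y\ge0$,
$$\frac{\phi(1)}{e(1+y)}\le\int_0^\infty e^{-yw}\phi(w)\,\mathrm dw=e^{y^2/2}\{1-\Phi(y)\}\le1.\tag{4.2}$$
The lower bound comes from restricting the integral to $w\le1/(1+y)$. Write $z^+=\max(z,0)$.

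**Lemma 4.1.** *Fix $K<\infty$. Let $0\le y\le y_n$ and $h=n^{-1/2}y$, and let $Z_1,\ldots,Z_n$ be independent copies of a random variable $Z$ such that*

(C1) $\ |\mathrm EZ^k-\mu_k|\le Kn^{k/4-1}$ *for $k=1,2,3$;*

(C2) $\ \mathrm E(Z^4e^{hZ^+})\le K$.

*Then*
$$P\Big[n^{-1/2}\sum_{i=1}^nZ_i>y\Big]=\Psi_n(y)\{1+o(1)\}$$
*as $n\to\infty$, uniformly over all such $y$ and all such distributions of $Z$.*

*Proof.* All error bounds below depend only on $n$, $K$, $\mu_3$ and $y_n$. Put $M_j=\mathrm E(Z^je^{hZ})$. Taylor's formula gives $|e^u-\sum_{i<r}u^i/i!|\le|u|^re^{u^+}$. Taking $u=hZ$ and $r=4-j$, and using (C2), we get
$$\Big|M_j-\sum_{k=j}^3\frac{h^{k-j}}{(k-j)!}\,\mathrm EZ^k\Big|\le Kh^{4-j},\qquad j=0,1,2.$$
Since $h=o(n^{-1/4})$, condition (C1) now yields
$$M_0=1+\tfrac12h^2+\tfrac16\mu_3h^3+o(n^{-1}),\qquad M_1=h+o(n^{-1/2}),\qquad M_2=1+o(1).\tag{4.3}$$
In particular $M_0-1=o(n^{-1/2})$, so $\log M_0=M_0-1+o(n^{-1})$ and
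$$M_0^n=\exp\{\tfrac12y^2+\tfrac16\mu_3n^{-1/2}y^3+o(1)\}.\tag{4.4}$$

Let $\tilde P$ be the probability under which the $Z_i$ are independent with distribution $M_0^{-1}e^{hz}P[Z\in\mathrm dz]$. Put
$$W=n^{-1/2}\sum_{i=1}^nZ_i-y,\qquad f(w)=e^{-yw}I(w>0).$$
As $h\sum Z_i=y^2+yW$, we have
$$P[W>0]=M_0^ne^{-y^2}\,\tilde{\mathrm E}f(W).\tag{4.5}$$
By (4.3), the mean and variance of $W$ under $\tilde P$ are
$$n^{1/2}M_1/M_0-y=o(1)\qquad\text{and}\qquad M_2/M_0-(M_1/M_0)^2=1+o(1).$$
Let $\tilde\phi$ be the normal density with this mean and variance. Since $\tilde{\mathrm E}Z_1^4\le K/M_0=O(1)$, inequality (4.1) gives $\tilde P[W\in J]=\int_J\tilde\phi+O(n^{-1/2})$ uniformly over intervals $J$. Each set $\{f>t\}$ with $0<t<1$ is an interval, so integration over $t$ gives
$$\tilde{\mathrm E}f(W)=\int f\tilde\phi+O(n^{-1/2}).$$

Now $\tilde\phi\to\phi$ both in $L^1$ and uniformly. For $y\le1$ use the first fact with $0\le f\le1$, and for $y>1$ use the second with $\int f=1/y$. In both cases $\int f(\tilde\phi-\phi)=o\{(1+y)^{-1}\}$. Also $n^{-1/2}=o\{(1+y)^{-1}\}$. By (4.2), both errors are negligible compared with $\int f\phi$, and so
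$$\tilde{\mathrm E}f(W)=e^{y^2/2}\{1-\Phi(y)\}\{1+o(1)\}.$$
Substituting this and (4.4) into (4.5) completes the proof. □

**Lemma 4.2.** *Let $A$ be a Borel set and $L=nP[X\notin A]$. Put $Z=XI(X\in A)$ and $Z_i=X_iI(X_i\in A)$. Then, for $k=1,2,3$ and all $y$,*
$$|\mathrm EZ^k-\mu_k|\le\mu_4^{k/4}L^{1-k/4}n^{k/4-1},\qquad\Big|G_n(y)-P\Big[n^{-1/2}\sum_{i=1}^nZ_i>y\Big]\Big|\le L.$$

*Proof.* The first bound is Hölder's inequality applied to $\mathrm E\{|X|^kI(X\notin A)\}$. The second holds because the two sums agree unless some $X_i$ falls outside $A$. □

## 5. Proofs of theorems

**Proof of Theorem 2.1.** We apply Lemma 4.1 twice, conditionally on $\mathscr X$. It suffices to verify (C1) and (C2) at the largest tilt, $h_n=n^{-1/2}y_n$, with $K$ replaced by a function $K_n=O_p(1)$ of the sample. Indeed, on the event $\{K_n\le K\}$ the lemma bounds the relative error, for all $y\in[0,y_n]$, by a non-random sequence tending to zero. Taking $K$ large makes $\limsup_nP[K_n>K]$ as small as we please.

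Put $m_k=n^{-1}\sum X_i^k$ and $D=\max_{i\le n}|X_i|$. The inequalities of Markov and Chebyshev give
$$m_1=O_p(n^{-1/2}),\qquad m_2=1+O_p(n^{-1/2}),\qquad m_4=O_p(1).$$
Splitting each $X_i^3$ according to whether $|X_i|\le n^{1/4}$, as in the proof of the Marcinkiewicz–Zygmund law, gives
$$\mathrm E|m_3-\mu_3|\le\big[n^{-1}\mathrm E\{X^6I(|X|\le n^{1/4})\}\big]^{1/2}+2\mathrm E\{|X|^3I(|X|>n^{1/4})\}\le(\mu_4^{1/2}+2\mu_4)n^{-1/4}.$$
Finally, $D^4\le nm_4$, so $h_nD=o_p(1)$.

For $\hat G_n$, take $Z=X_1^*-m_1$. Its first three conditional moments are $0$, $m_2-m_1^2$ and $m_3-3m_1m_2+2m_1^3$, so the estimates above give (C1). The conditional expectation in (C2) is at most $16m_4e^{2h_nD}=O_p(1)$.

For $H_n$, take $Z=XI(X\in A)$ with $A=[X_{(1)},X_{(n)}]$, recalling that $X$ is independent of $\mathscr X$. At most two of the variables $X,X_1,\ldots,X_n$ can lie strictly outside the range of the other $n$. By symmetry, $P[X\notin A]\le2/(n+1)$. Hence $L=nP[X\notin A\mid\mathscr X]=O_p(1)$, and Lemma 4.2 gives (C1). The conditional expectation in (C2) is at most $\mu_4e^{h_nD}=O_p(1)$.

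Thus $\hat G_n(y)$ and $H_n(y;X_{(1)},X_{(n)})$ both equal $\Psi_n(y)\{1+o_p(1)\}$, uniformly for $0\le y\le y_n$. □

**Proof of Theorem 2.2.** Throughout, $n$ is sufficiently large. Note that the cubic term in the exponent of $\Psi_n(y)$ is $o(1)y^2$, uniformly for $0\le y\le y_n$.

(i) Put $a=\frac12\gamma n^{1/2}\lambda_n$ and $Z=XI(X\le a)$. By (2.2) and (c),
$$\frac{(\gamma\lambda_n)^2}{2g(a)}=\gamma^2\,\frac{g(n^{1/2}\lambda_n)}{g(a)}\to2^\alpha\gamma^{2-\alpha}<1.$$
Hence there is a fixed $\rho\in(0,1)$ such that, for $0\le y\le\min(\gamma\lambda_n,y_n)$ and $h=n^{-1/2}y$,
$$\tfrac12y^2\le ha\le\rho g(a).\tag{5.1}$$

We first bound the cost of truncation. Since $a\ge n^{1/2}$, condition (b) gives $\log n=o\{g(a)\}$. Using (4.2) and (5.1) for the second relation, we obtain
$$L=nP[X>a]=e^{-\{1+o(1)\}g(a)},\qquad\Psi_n(y)\ge e^{-\{\rho+o(1)\}g(a)}.$$
So $L\to0$, and $L=o\{\Psi_n(y)\}$ uniformly. By Lemma 4.2, $Z$ satisfies (C1), and truncation changes $G_n(y)$ by $o\{\Psi_n(y)\}$.

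It remains to check (C2). Fix a positive integer $x_0$ such that, on $[x_0,\infty)$, $g(x)/x$ is non-increasing and $1-F(x)\le2e^{-g(x)}$. For $x_0\le j\le a$, (5.1) gives $hj\le\rho jg(a)/a\le\rho g(j)$. Summing over the intervals $(j,j+1]$ and using $h\le1$, we find
$$\mathrm E(Z^4e^{hZ^+})\le e^{x_0}\mu_4+\sum_{x_0\le j\le a}(j+1)^4e^{h(j+1)}P[X>j]\le e^{x_0}\mu_4+2e\sum_{j\ge x_0}(j+1)^4e^{-(1-\rho)g(j)}.$$
The last series does not involve $n$ or $y$, and it converges by (b). Lemma 4.1 now proves (i).

(ii) By (4.1), $P[S_{n-1}\ge0]\to\frac12$. Therefore, for all $y\ge\gamma\lambda_n$,
$$G_n(y)\ge P[X_n>n^{1/2}y]\,P[S_{n-1}\ge0]\ge\tfrac14e^{-g(n^{1/2}y)}.$$
For these $y$, (a), (2.2) and (c) give
$$\frac{2g(n^{1/2}y)}{y^2}\le\frac{2g(\gamma n^{1/2}\lambda_n)}{(\gamma\lambda_n)^2}\to\gamma^{\alpha-2}.$$
Thus $\log G_n(y)\ge-\{\gamma^{\alpha-2}+o(1)\}y^2/2$ uniformly. On the other hand, (2.3) shows that $\log(Cny)=o(y^2)$ uniformly for $y\ge\gamma\lambda_n$. By (4.2),
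$$\log[B_n(y)\{1-\Phi(y)\}]\le-\{\gamma^{-1}+o(1)\}y^2/2,$$
and the same bound holds for $\log\{B_n(y)\Psi_n(y)\}$ if also $y\le y_n$. Since $\gamma^{\alpha-2}<\gamma^{-1}$, both inequalities follow.

(iii) Condition (c) with $t=2$ gives $j^{-1}\log g(2^j)\to\alpha\log2$, so $g(x)=x^{\alpha+o(1)}$ by monotonicity. By (2.2), $x_n=n^{1/2}\lambda_n$ satisfies $x_n^2=2ng(x_n)$. Hence $x_n=n^{1/(2-\alpha)+o(1)}$, which is the assertion. □

**Proof of Theorem 2.3.** By Theorem 2.1, it is enough to compare $G_n$ with $\Psi_n$.

(i) Take $a=n^{1/2}/\log n$ and $Z=XI(X\le a)$. For $0\le y\le\gamma(\log n)^{1/2}$ and large $n$ we have $ha\le1$, which gives (C2). Moreover,
$$L=nP[X>a]=n^{-(\nu-2)/2+o(1)},\qquad\Psi_n(y)\ge n^{-\gamma^2/2+o(1)}.$$
So $L\to0$ and $L=o\{\Psi_n(y)\}$ uniformly, and Lemmas 4.1 and 4.2 give the result.

(ii) Let $q=P[X>n^{1/2}y]$, so that $nq\le y^{-2}$ by Chebyshev's inequality. Bonferroni's inequality for the events $\{X_i>n^{1/2}y,\ S_n-X_i\ge0\}$ gives, for large $n$,
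$$G_n(y)\ge nqP[S_{n-1}\ge0]-\tfrac12(nq)^2\ge\tfrac14nq=\tfrac14n(n^{1/2}y)^{-\nu+o(1)}.$$
As $\log n\le y^2/\gamma^2$, it follows that $\log G_n(y)\ge-\{(\nu-2)\gamma^{-2}+o(1)\}y^2/2$. By (4.2), $\log\Psi_n(y)\le-\{1+o(1)\}y^2/2$. Both estimates are uniform on the stated range, and the result follows. □

## 6. Discussion

Each of the longer steps in Wood (2000) has either disappeared or been replaced by a short one.

- Lemma 4.1 takes the place of the Cramér–Petrov theorem and both of its extensions (his Propositions 4.1 and 4.2). It needs no saddlepoint equation and no Cramér series.
- Condition (C2) involves one weighted moment instead of moments of every order. This removes his hypothesis (2.5) and its verification in each example.
- The weight in (C2) equals one on the negative half-line, so no lower truncation is needed for $G_n$. A union bound and a one-summand lower bound then replace the order-statistic analysis in his Lemma 4.2.
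- The inequality $D^4\le nm_4$, a symmetry argument and Hölder's inequality do the work of his Lemmas 4.1, 4.3 and 4.4.

Some limitations of the original results remain. For $0<\alpha<2/3$ we say nothing about deviations between $2^{-\alpha/(2-\alpha)}\lambda_n$ and $\lambda_n$, and we do not claim that either constant is sharp. For Weibull-like tails, Brosset *et al.* (2020) describe this transition on the logarithmic scale. The restriction $y=o(n^{1/4})$ is also retained. It is natural for the unstudentized bootstrap, because an error of order $n^{-1/2}$ in the sample variance changes the exponent $y^2/(2\sigma^2)$ by an amount of order $n^{-1/2}y^2$. The explicit tilt misses its target by at most the same order, which is why it is adequate over the whole of Wood's range.
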